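# Every Stationary Point of Indefinite Kernel Logistic Regression Satisfies the Classical Margin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a positive definite kernel, logistic regression learns data of margin $\gamma$ from $n$ examples with error about $1/(\gamma^2n)$. With an indefinite kernel the objective is non-convex, and one can only ask for a stationary point. We prove that the classical rate holds, up to logarithmic factors, for every bounded symmetric kernel and simultaneously for all stationary points. The margin is defined through copositivity of the label-signed kernel, and it is the usual margin in the definite case. No positive decomposition or eigenvalue condition is assumed. Inexact solutions and a small fraction of outliers are allowed. Conversely, a positive margin is necessary for uniform learning in logistic risk. The loss function matters: the worst stationary point of the indefinite support vector machine has error of order $1/(\gamma^3n)$ up to logarithms, and even a local minimizer of its dual can be this bad.

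## I. Introduction

Kernel classifiers owe their guarantees to the margin. If a positive definite (PD) kernel bounded by one separates the data with margin $\gamma$, then an error of order $1/(\gamma^2n)$ is attainable in any dimension [2], [3]. Many useful similarities are not PD, among them alignment scores, time warping kernels and geodesic Gaussian kernels [4]. Liu, Huang, Gong, Yang and Suykens [1] therefore proposed indefinite kernel logistic regression (IKLR), which uses such a similarity unchanged and seeks a stationary point of the resulting objective.

On the theoretical side, Ong *et al.* [5] placed indefinite learning in reproducing kernel Kreĭn spaces (RKKS). Their generalization bounds need a positive decomposition of the kernel and control of the associated Hilbert norm. The indefinite regularizer does not supply this control. Haasdonk [6] interpreted the indefinite support vector machine (SVM) as a separation of convex hulls in a pseudo-Euclidean space.

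On the algorithmic side there are two approaches. The first changes the problem, by flipping the spectrum [7], [8], by using similarities as features [9], or by adding a constraint and taking a global minimizer [10]. The second keeps the problem and accepts a stationary point [1], [11]. The non-uniqueness of stationary points is identified in [10] as an obstacle to error analysis. Da Costa *et al.* [12] record as open whether stationary solutions of RKKS problems give good classification rules.

This paper answers that question for IKLR on separable and nearly separable data. The contributions are as follows, where $\tilde O$ hides logarithmic factors.

1. Every stationary point of IKLR has error $\tilde O(1/(\gamma^2n))$, where $\gamma$ is the copositive margin (Theorem 1). This order is optimal already for PD kernels. A direct application of Maurey's sampling method [13] gives only $\tilde O(1/(\gamma^4n))$.
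2. A positive copositive margin is necessary and sufficient for uniform learning by IKLR in logistic risk (Theorem 2).
3. For the stationary points of the indefinite SVM, the sharp power of $1/\gamma$ is three (Theorem 3).

Section II reviews IKLR. Section III introduces the margin and approximates copositive matrices by differences of definite ones. Section IV proves Theorems 1 and 2. Section V compares IKLR with the SVM and with PD kernels, and Section VI concludes.

## II. Review: Indefinite Kernel Logistic Regression

Let $\mathcal K:\mathcal X\times\mathcal X\to[-1,1]$ be symmetric. The examples $(x_i,y_i)$, $i\le n$, are drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. All sets and functions are assumed measurable. With Gram matrix $K$ and $0<\lambda\le1$, the objective of [1] is

$$
\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_i(K\alpha)_i}\big)+\frac\lambda2\alpha^\top K\alpha .
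$$

It is unbounded below as soon as $K$ has a negative eigenvalue. Write $\sigma(t)=1/(1+e^{-t})$.

**Definition 1.** A function $f=\sum_i\alpha_i\mathcal K(x_i,\cdot)$ is *$\epsilon$-stationary* if

$$
\Big\|f-\frac1{n\lambda}\sum_{i=1}^n\sigma(-y_if(x_i))\,y_i\mathcal K(x_i,\cdot)\Big\|_\infty\le\epsilon. \tag{1}
$$

It is *stationary* if this holds with $\epsilon=0$.

For $\epsilon=0$, Eq. (1) is the first-order condition in the RKKS whenever that space exists. It is also equivalent to stationarity in $\alpha$ when $K$ is invertible. For singular $K$, it selects one representative of each stationary $\alpha$ modulo $\ker K$.

Stationary points exist by Brouwer's theorem. Approximate ones can be computed by a standard conditional gradient iteration [14]. Put

$$Q_{ij}=y_iy_j\mathcal K(x_i,x_j).$$

For $\beta\in[0,1]^n$, let $f_\beta=(n\lambda)^{-1}\sum_i\beta_iy_i\mathcal K(x_i,\cdot)$ and $\beta_i^+=\sigma(-y_if_\beta(x_i))$.

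**Proposition 1.** Starting at $\beta=0$, the iteration $\beta\leftarrow\beta+\lambda(\beta^+-\beta)$ reaches an $\epsilon$-stationary $f_\beta$ within $\lambda^{-4}\epsilon^{-2}$ steps.

*Proof.* Consider

$$\Phi(\beta)=\frac{\beta^\top Q\beta}{2n\lambda}+\sum_i\big[\beta_i\ln\beta_i+(1-\beta_i)\ln(1-\beta_i)\big].$$

Linearizing the quadratic term at $\beta$ gives a 4-strongly convex function with minimizer $\beta^+$. With $r=\|\beta^+-\beta\|_1$, a step therefore decreases $\Phi$ by at least $2\lambda r^2/n-\lambda r^2/(2n)$. If (1) fails, then $r>n\lambda\epsilon$, and the decrease exceeds $\frac32n\lambda^3\epsilon^2$. Finally, $\Phi(0)=0$ and $\Phi\ge-3n/(2\lambda)$. ∎

We use three risks:

$$
\operatorname{err}(f)=\Pr\{yf(x)\le0\},\qquad \mathcal R(f)=\mathbb E\,\sigma(-yf(x)),\qquad \mathcal L(f)=\mathbb E\ln(1+e^{-yf(x)}).
$$

Thus $\mathcal R$ is the mean probability assigned to the wrong label, and $\operatorname{err}\le2\mathcal R$.

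Throughout, $\delta\in(0,1)$, $N=2n$ and $\ell=\log_2(8n/\delta)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. An unmarked norm is the Euclidean or operator norm.

## III. The Copositive Margin

### A. Definition and Examples

A symmetric matrix $Q$ is *copositive* if $a^\top Qa\ge0$ for every entrywise nonnegative vector $a$.

**Definition 2.** For $Z\subset\mathcal X\times\{\pm1\}$, let

$$
\Gamma(Z)=\inf\sum_{i,j}p_ip_jy_iy_j\mathcal K(x_i,x_j),
$$

where the infimum runs over finite families in $Z$ and probability vectors $p$. The set $Z$ has *copositive margin* $\gamma\in(0,1]$ if $\Gamma(Z)\ge\gamma^2$.

For a PD kernel, $\sqrt{\Gamma(Z)}$ is the distance from the origin to the convex hull of the signed feature vectors. This is the usual maximal margin without offset. In general, $\Gamma$ is the offset-free form of the squared hull distance in [6].

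For example, suppose that $\mathcal K\ge0$ and that $Z$ splits into $M$ groups of constant label. If $\mathcal K\ge k_1$ inside each group and $\mathcal K\le k_0$ between opposite labels, then $\Gamma(Z)\ge k_1/M-k_0/2$. This applies to Gaussian and truncated kernels built from any dissimilarity.

### B. Approximate Positive Decomposition

The following lemma replaces the positive decomposition assumed in RKKS theory. Its proof rounds a semidefinite certificate by truncation, as in [15], and uses the logarithmic bound for triangular projection [16].

**Lemma 1.** Let $Q$ be copositive, of order at most $N$, with entries in $[-1,1]$. Let $b$ be a positive vector with $\|b\|_1\le N$, and put $\kappa=96\ell^2$. There are matrices $L_+,L_-\succeq0$ with $(L_++L_-)_{ii}\le\kappa$ such that $Y=Q-L_++L_-$ satisfies

$$
\sum_{i,j}b_ib_jY_{ij}^2\le C\ell^6\big(b^\top Qb+\|b\|_1\big). \tag{2}
$$

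*Proof.* Write $A=\|b\|_1$ and $\Lambda=\operatorname{diag}(b)$. For matrices $X,X'$, put $\tilde X=\Lambda^{1/2}X\Lambda^{1/2}$ and $\langle X,X'\rangle_b=\sum_{i,j} b_ib_jX_{ij}X'_{ij}$.

*1) The residual.* Choose $L=L_+-L_-$ nearest to $Q$ for this inner product, subject to the stated constraints. Then $|Y_{ij}|\le2\kappa$, and $L$ maximizes $\langle Y,\cdot\rangle_b$ over the feasible set. That semidefinite program is strictly feasible. Its dual therefore gives a diagonal $\Delta\succeq0$ with

$$
-\Delta\preceq\tilde Y\preceq\Delta,\qquad \kappa\sum_ib_i\Delta_{ii}=\langle Y,L\rangle_b .
$$

Define

$$t_i=1+\Delta_{ii}+\kappa^{-1}\sum_jb_jY_{ij}^2,\qquad T=\operatorname{diag}(t),\qquad S=\sum_ib_it_i.$$

Then

$$
\langle Y,Q\rangle_b=\kappa(S-A),\qquad \langle Y,Y\rangle_b\le\kappa S. \tag{3}
$$

Order the indices so that $t_i$ is nondecreasing. Let $U$ be the upper triangular matrix with $U+U^\top=Y$, and put $V=\tilde UT^{-1}\tilde U^\top\succeq 0$. The ordering gives

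$$
V_{ii}/b_i=\sum_{j\ge i}b_jU_{ij}^2/t_j\le\kappa. \tag{4}
$$

Dyadic splitting writes the strictly upper triangular part of a matrix as a sum of at most $\lceil\log_2N\rceil$ direct sums of submatrices. Since $\|T^{-1/2}\tilde YT^{-1/2}\|\le1$, we get $\|T^{-1/2}\tilde UT^{-1/2}\|\le\ell$, and hence $V\preceq\ell^2T$. Together with $\tilde Q\preceq\tilde L_++\Delta$ and (4), this yields

$$
\operatorname{tr}(\tilde QV)\le\ell^2\kappa S+\kappa S\le2\ell^2\kappa S. \tag{5}
$$

*2) Random test vectors.* Put $\tau=8\ell^2$ and $r=4\kappa\ell$. Let $\nu_j^+,\nu_j^-$ be independent Poisson variables of mean $b_j/(2\tau t_j)$. Define

$$
\nu=\nu^+-\nu^-,\qquad v=U\nu,\qquad g=\tau T\nu-\Lambda v,\qquad h=\tau T(\nu^++\nu^-)+rb .
$$

The covariance of $\nu$ is $\Lambda T^{-1}/\tau$. Expanding and using (3) and (5),

$$
\begin{aligned}
\mathbb E\,g^\top Qg&=\tau\sum_jb_jt_jQ_{jj}-\langle Y,Q\rangle_b+\frac{\operatorname{tr}(\tilde QV)}\tau
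\le\tau S+\kappa A-\tfrac34\kappa S,\\
\mathbb E\,h^\top Qh&\le(1+r)^2b^\top Qb+\tau S,\\
\mathbb E\|h\|_1^2&=(1+r)^2A^2+\tau S .
\end{aligned}
$$

*3) Truncation.* Let $\bar v$ be $v$ clipped to $[-r,r]$, and put $z=\Lambda(v-\bar v)$. By (4) and $\cosh u-1\le u^2$ for $|u|\le1$,

$$
\mathbb E\,e^{\pm v_i/(2\kappa)}=\exp\sum_j\frac{b_j}{\tau t_j}\Big(\cosh\frac{U_{ij}}{2\kappa}-1\Big)\le2 .
$$

Since $u^2\le e^u$ for $u\ge0$, we obtain $\mathbb E(v_i-\bar v_i)^2\le16\kappa^2N^{-2}$. Therefore $\mathbb E\|z\|_1^2\le16\kappa^2A^2N^{-2}$.

Both vectors $h\pm(g+z)$ are nonnegative. Copositivity gives

$$
\begin{aligned}
0&\le h^\top Qh+(g+z)^\top Q(g+z)\\
&=h^\top Qh+g^\top Qg+2(g+z)^\top Qz-z^\top Qz\\
&\le h^\top Qh+g^\top Qg+N^{-1}\|h\|_1^2+(N+1)\|z\|_1^2 .
\end{aligned}
$$

Take expectations, and use $A\le N$ and $3\tau=\kappa/4$. The result is $\kappa S/2\le C\ell^6(b^\top Qb+A)$. Now (3) gives (2). ∎

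## IV. Generalization Analysis of IKLR

We will show that a stationary point can be recovered from a code of $\tilde O(\gamma^{-2})$ bits. Unlike ordinary sample compression [19], the recovery is sequential. The decoder first determines the scores of the least sensitive examples. It then learns which of them were used for training, and obtains their coefficients from Eq. (1). This makes it possible to determine the scores of more sensitive examples.

### A. Sparse Approximation

In this subsection, $Q$ is a symmetric $N\times N$ matrix with entries in $[-1,1]$, and $a\ge0$ is a vector with support $I$. For a matrix $G\succeq0$ on $\mathbb R^I$, define for all $j\le N$

$$
q_j=(\sqrt{a_i}\,Q_{ij})_{i\in I},\qquad d_j=1+q_j^\top(\mathrm{Id}+G)^{-1}q_j .
$$

The number $d_j$ measures the sensitivity of the $j$th score, in the manner of a ridge leverage score [17]. It is decreasing in $G$ and lies in $[1,1+\|a\|_1]$.

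**Lemma 2.** Suppose that $a\le b$, that $\|b\|_1\le N$, and that $Q$ is copositive on the support of $b$. Then some $G\succeq0$ satisfies

$$\operatorname{tr}G+\sum_jb_jd_j\le C\ell^6\big(b^\top Qb+\|b\|_1\big).$$

*Proof.* Apply Lemma 1 on the support of $b$. Factor $(L_+-L_-)_{ij}=\langle\psi_i,\phi_j\rangle$ with $\|\psi_i\|^2,\|\phi_j\|^2\le\kappa$. Let $\Psi$ have rows $\sqrt{a_i}\psi_i^\top$, $i\in I$, and take $G=\Psi\Psi^\top$. Then $\operatorname{tr}G\le\kappa\|b\|_1$.

For $b_j>0$ we have $q_j=\Psi\phi_j+(\sqrt{a_i}Y_{ij})_i$. Since $\|(\mathrm{Id}+G)^{-1/2}\Psi\|\le1$, it follows that $d_j\le1+2\kappa+2\sum_ib_iY_{ij}^2$. Sum with weights $b_j$ and use (2). ∎

Now fix any $G\succeq0$ and any $B\in[1,N]$ with $\|a\|_1+\operatorname{tr}G\le B$. We assume that $\ell\le N$ and that $N$ exceeds an absolute constant. The next two lemmas are trivial for $a=0$, so let $a\ne0$. Put

$$
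H=(\mathrm{Id}+G)^{1/2}-\mathrm{Id},\qquad \xi_j=(\mathrm{Id}+H)^{-1}q_j,\qquad \pi_i=a_i+\|He_i\|^2 .
$$

We have $d_j=1+\|\xi_j\|^2$, $H^2\preceq G$ and $\xi_j=q_j-H\xi_j$. By the Cauchy–Schwarz inequality,

$$
\|\pi\|_1\le B,\qquad \xi_j(i)^2\le\pi_id_j. \tag{6}
$$

**Lemma 3.** For every $u\in\mathbb R^I$ there is $\zeta\in\mathbb R^N$, with at most $CB\ell^2$ nonzero entries and $\|\zeta\|_1\le2\sqrt B\|u\|$, such that

$$
|\langle u,q_j\rangle-(Q\zeta)_j|\le\frac{\|u\|}{100}\sqrt{d_j/B}\qquad\text{for all }j\le N.
$$

*Proof.* Let $\|u\|=1$ and $p_i=\frac12(u_i^2+\pi_i/\|\pi\|_1)$. Then $p_i\ge|u_i|\sqrt{\pi_i/B}$. Let $\hat u$ be the average of $k=\lceil CB\ell\rceil$ independent copies of $u_ie_i/p_i$, where $i\sim p$. Every realization satisfies $\sum_i\sqrt{a_i}|\hat u_i|\le\sqrt B$.

By (6), the variable $u_i\xi_j(i)/p_i$ is bounded by $\sqrt{Bd_j}$ and has second moment at most $2d_j$. Also, $\mathbb E\|H(u-\hat u)\|^2\le2B/k$. Bernstein's inequality, a union bound and Markov's inequality give a realization with

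$$
|\langle u-\hat u,\xi_j\rangle|\le\tfrac1{400}\sqrt{d_j/B}\quad\text{for all }j,\qquad \|H(u-\hat u)\|\le\tfrac12 .
$$

Set $u'=(\mathrm{Id}+H)^{-1}H(u-\hat u)$. Then $\|u'\|\le\frac12$ and

$$\langle u-\hat u,q_j\rangle=\langle u-\hat u,\xi_j\rangle+\langle u',q_j\rangle.$$

Repeat the construction with $u'$, for $\lceil\log_2(200B)\rceil$ steps in all. The sampling errors sum to at most $\frac1{200}\sqrt{d_j/B}$. The final remainder obeys the same bound, because $\|q_j\|\le\sqrt B$. Take for $\zeta$ the sum of the vectors $(\sqrt{a_i}\hat u_i)_i$ over all steps. ∎

Let $\mathcal S_B$ be the set of vectors with at most $CB\ell^2$ nonzero entries, all in $N^{-3}\mathbb Z\cap[-N^2,N^2]$. This set does not depend on $a$ or $G$, and

$$\ln|\mathcal S_B|\le CB\ell^3. \tag{7}$$

Rounding a vector $\zeta$ to the grid changes each entry of $Q\zeta$ by at most $N^{-2}$. The next lemma shows that the sensitivities themselves have a short code.

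**Lemma 4.** There are $\zeta_1,\dots,\zeta_J\in\mathcal S_B$, with $J=\lceil C\ell\rceil$, such that

$$
\omega_j=2\Big(1+\frac1J\sum_{l=1}^J(Q\zeta_l)_j^2\Big)^{1/2} \tag{8}
$$

satisfies $\sqrt{d_j}\le\omega_j\le3\sqrt{d_j}$ for all $j\le N$.

*Proof.* Draw $i_1,\dots,i_k$ independently from $p=\pi/\|\pi\|_1$, where $k=\lceil CB\ell\rceil$. With independent random signs $\varepsilon_{lr}$, put

$$u_l=k^{-1/2}\sum_{r=1}^k\varepsilon_{lr}e_{i_r}/\sqrt{p_{i_r}}.$$

By (6), $\xi_j(i)^2/p_i\le Bd_j$. Bernstein's inequality shows that, with probability at least $0.9$, each $E_j=k^{-1}\sum_r\xi_j(i_r)^2/p_{i_r}$ is within $d_j/20$ of $\|\xi_j\|^2$.

Given the indices, the Johnson–Lindenstrauss inequality for random signs [18] puts $J^{-1}\sum_l\langle u_l,\xi_j\rangle^2$ within a factor $1\pm\frac1{20}$ of $E_j$, except with probability $2e^{-cJ}$. Finally, $\mathbb E\|Hu_l\|^2=\operatorname{tr}H^2\le B$. Hence some realization satisfies

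$$
0.89\,d_j\le1+\frac1J\sum_l\langle u_l,\xi_j\rangle^2\le1.11\,d_j\quad\text{for all }j,\qquad \frac1J\sum_l\|Hu_l\|^2\le4B .
$$

Write $\langle u_l,\xi_j\rangle=\langle u_l,q_j\rangle-\langle u_l',q_j\rangle$, where $u_l'=(\mathrm{Id}+H)^{-1}Hu_l$. The vector $u_l$ is already sparse. Apply Lemma 3 to $u_l'$. The root mean square error over $l$ is at most $0.02\sqrt{d_j}$. The resulting coefficient vectors have $\ell_1$ norm at most $CB\sqrt\ell\le N^2$, so rounding them gives the required $\zeta_l$. ∎

### B. Sequential Decoding

Draw $N$ independent examples and an independent uniform vector $s\in\{0,1\}^N$ with $n$ ones. The examples with $s_j=1$ form the training sample. From now on, $Q$ is the signed Gram matrix of all $N$ examples.

We use the usual symmetrization for a loss with values in $[0,1]$, and for a set of candidate functions determined by the training sample.

> **(S)** Suppose that, with probability at least $1-\delta/2$, every candidate has total loss at most $D$ on the $N$ examples, where $D\ge4$. Then, with probability at least $1-\delta$, every candidate has risk at most $2D/n$.

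Indeed, by Chebyshev's inequality, a candidate of larger risk has loss above $D$ on the unused half with probability at least $1/2$.

A *decoder* reads the bits of $s$ in a fixed order. Before reading $s_j$ it announces a number $c_j\in[0,1]$, which may depend on the bits already read.

**Lemma 5.** Fix $M$ decoders. With probability at least $1-\delta/4$ over $s$, all of them satisfy

$$\sum_jc_j\le4\sum_js_jc_j+4\ln M+C\ell.$$

*Proof.* Suppose first that the bits are independent and fair. Since $(1+e^{-t})/2\le e^{-t/4}$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\sum_j(c_j/4-s_jc_j)\le1$. Apply Markov's inequality and a union bound. Then condition on $\sum_js_j=n$, an event of probability at least $1/(N+1)$. ∎

### C. The Margin Bound

**Theorem 1.** Let $Z$ have copositive margin $\gamma$. Suppose that $1/n\le\lambda\le1$ and $\mathcal D(Z)\ge1-\lambda$. With probability at least $1-\delta$, every $n^{-1/2}$-stationary point $f$ of IKLR satisfies

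$$
\mathcal R(f)\le\frac C{\gamma^2}\Big(\lambda\ell+\frac{\ell^{12}}n\Big). \tag{9}
$$

In particular, for $\lambda=1/n$ all stationary points have error $\tilde O(1/(\gamma^2n))$.

*Proof.* We may assume that $\ell^{12}/(\gamma^2n)$ is below a small absolute constant, since otherwise (9) is trivial. Let $O$ index the examples outside $Z$. With probability at least $1-\delta/4$, we have $|O|\le C(n\lambda+\ell)$. Fix $N$ examples with this property.

*1) Bounds on the coefficients.* Consider any $s$ and any $n^{-1/2}$-stationary $f$ for the corresponding training sample. Put

$$m_j=y_jf(x_j),\qquad w_j=s_j\sigma(-m_j)/(n\lambda).$$

Then $\|m-Qw\|_\infty\le n^{-1/2}$. Write $w=a+o$, where $o$ is the restriction of $w$ to $O$. We have $\|o\|_1\le|O|/(n\lambda)\le C\ell$.

If $m_i\ge2\ell$, then $a_im_i\le m_ie^{-m_i}\le1/N$. Hence

$$
\gamma^2\|a\|_1^2\le a^\top Qa\le\sum_ia_im_i+C\ell\|a\|_1\le C\ell\|a\|_1+1 .
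$$

It follows that

$$
\|w\|_1\le C\ell/\gamma^2,\qquad a^\top Qa\le C\ell^2/\gamma^2. \tag{10}
$$

Lemma 2 with $b=a$ gives $G$ such that

$$\|a\|_1+\operatorname{tr}G\le B,\qquad\sum_ja_jd_j\le B,\qquad\text{where }B=C\ell^8/\gamma^2.$$

The number $B$ does not depend on $s$ or $f$, and our initial assumption ensures $B\le n/10^4$. Let $t_*$ be the least integer with $2^{t_*}\ge5\sqrt B$. Then $2^{t_*}\le\sqrt n/10$.

*2) The decoders.* A code consists of vectors $\zeta_1,\dots,\zeta_J,v_0,\dots,v_{t_*}\in\mathcal S_B$, and a vector $\hat o$ supported on $O$ with entries in $N^{-3}\mathbb Z\cap[0,1]$. By (7), the number $M$ of codes satisfies

$$\ln M\le C(B\ell^4+n\lambda\ell). \tag{11}$$

Given a code, compute $\omega$ by (8). Put $I_t=\{j:\omega_j\le2^t\}$, $I_{-1}=\emptyset$ and $\hat a^0=0$. For $t=0,\dots,t_*$, do the following.

1. Compute $\hat m^t=Q(\hat a^t+\hat o+v_t)$.
2. For each $j\in I_t\setminus I_{t-1}$, announce $c_j=\sigma(-\hat m_j^t)$ and then read $s_j$.
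3. Set $\hat a_j^{t+1}=s_j\sigma(-\hat m_j^t)/(n\lambda)$ for $j\in I_t\setminus O$, and $\hat a_j^{t+1}=0$ otherwise.

Announce zero at any remaining index. This family of decoders does not depend on $s$.

*3) Every stationary point has a code.* Choose the $\zeta_l$ by Lemma 4, and obtain $\hat o$ by rounding $o$. We choose the $v_t$ inductively so that, for all $j$,

$$
|a_j-\hat a_j^t|\le4\cdot2^{-t}\omega_ja_j,\qquad |m_j-\hat m_j^t|\le2^{-t}\omega_j. \tag{12}
$$

The first inequality holds at $t=0$. Suppose that it holds at $t$, and let $u_i=(a_i-\hat a_i^t)/\sqrt{a_i}$ on the support of $a$. Then

$$\|u\|\le12\cdot2^{-t}\sqrt B,\qquad\langle u,q_j\rangle=(Q(a-\hat a^t))_j.$$

Take $v_t$ from Lemma 3, after rounding. This gives

$$|m_j-\hat m_j^t|\le0.12\cdot2^{-t}\sqrt{d_j}+n^{-1/2}+2N^{-2}\le2^{-t}\omega_j,$$

which is the second inequality.

For $j\in I_t$, this error is at most one. Since $\ln\sigma$ is 1-Lipschitz, we get $|a_j-\hat a_j^{t+1}|\le2\cdot2^{-t}\omega_ja_j$. For $j\notin I_t$ the same bound holds, because $\hat a_j^{t+1}=0$ and $2^{-t}\omega_j>1$. This is the first inequality at $t+1$, and the induction is complete.

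*4) The risk.* Since $\omega_j\le3\sqrt{1+B}\le2^{t_*}$, every index belongs to $I_{t_*}$. By (12), each announced $c_j$ is within a factor $e$ of $\sigma(-m_j)$. On the event of Lemma 5, Eqs. (10) and (11) give, simultaneously for all $f$,

$$
\sum_{j\le N}\sigma(-m_j)\le4e^2n\lambda\|w\|_1+C(\ln M+\ell)\le\frac{C(n\lambda\ell+\ell^{12})}{\gamma^2}.
$$

Now apply (S). ∎

**Remark.** If a fraction $\eta$ of the distribution lies outside $Z$, the choice $\lambda=\max(\eta,1/n)$ gives error $\tilde O((\eta+1/n)/\gamma^2)$. Proposition 1 attains this bound in polynomial time, without an eigendecomposition.

The order $1/(\gamma^2n)$ cannot be improved. Take the identity kernel on $k=\gamma^{-2}$ points, with $2\le k\le n$, and give $k-1$ of them mass $1/n$ each. On average a constant fraction of these points is unseen, and $f$ vanishes there.

### D. Necessity of the Margin

**Theorem 2.** Let $Z$ be nonempty. Let $\mathcal D$ range over distributions on $Z$, and $f$ over the stationary points for the sample. The following are equivalent.

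- (a) $\Gamma(Z)>0$.
- (b) With $\lambda=1/n$, we have $\sup_{\mathcal D}\mathbb E\sup_f\mathcal L(f)\to0$.
- (c) For some $n$ and $\lambda$, we have $\sup_{\mathcal D}\mathbb E\inf_f\mathcal L(f)<\ln2$.

*Proof.* Assume (a), and take $\delta=1/n$. There are no outliers, so (10) gives $\|f\|_\infty\le C\ell/\gamma^2$ for every sample. Since $\ln(1+e^{-t})\le2(1+|t|)\sigma(-t)$, Theorem 1 implies (b). Clearly (b) implies (c).

Now let $Z_0\subset Z$ be finite, and let $p$ attain $\Gamma(Z_0)$. The first-order condition gives $(Qp)_i=\Gamma(Z_0)$ on the support of $p$, where $Q$ is the signed Gram matrix of $Z_0$. Take $\mathcal D=p$. By (1), every stationary point satisfies

$$\mathbb E[yf(x)]=\Gamma(Z_0)\|w\|_1,\qquad 0<\|w\|_1\le1/\lambda.$$

Convexity of the loss yields $\mathcal L(f)\ge\ln2-\max(\Gamma(Z_0),0)/(2\lambda)$. If $\Gamma(Z)\le0$, a suitable $Z_0$ makes the last term arbitrarily small, so (c) fails. ∎

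Thus either all stationary points learn uniformly on $Z$, or no choice among them is uniformly better than the zero function.

## V. Comparisons with Other Methods

### A. The Indefinite SVM

The dual of the SVM without offset is

$$
\min\ \tfrac12a^\top Qa-\sum_ia_i\qquad\text{subject to }0\le a_i\le1/(n\lambda), \tag{13}
$$

where $i$ runs over the training sample. Its classifier is $f_a=\sum_ia_iy_i\mathcal K(x_i,\cdot)$. Here a stationary point means a Karush–Kuhn–Tucker point of (13).

**Theorem 3.**

(a) Let $Z$ have copositive margin $\gamma$, and let $\mathcal D(Z)=1$. With probability at least $1-\delta$, every stationary point of (13) satisfies

$$\operatorname{err}(f_a)\le C\Big(\frac\lambda{\gamma^2}+\frac{\ell^{10}}{\gamma^3n}\Big).$$

(b) For every sufficiently large integer $r$, there are a kernel and a finite set $Z$ of copositive margin $\gamma=1/(2r)$ with the following property. For each $n\ge r^5$ there is a distribution on $Z$ such that, with probability at least $0.9$, problem (13) has for every $\lambda\le\gamma^2$ a local minimizer with

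$$\operatorname{err}(f_a)\ge\frac c{\gamma^3n}.$$

*Proof of (a).* We may assume that $\ell^{10}/(\gamma^3n)$ is small. Extend $a$ by zero to the $N$ examples, and put $m=Qa$ and $m_j^+=\max(m_j,0)$.

Stationarity gives $m_i\le1$ whenever $a_i>0$. Hence $a^\top Qa\le\|a\|_1\le\gamma^{-2}$. A training example with $m_i<1$ has $a_i=1/(n\lambda)$, so there are at most $n\lambda/\gamma^2$ such examples.

For a nonempty index set $R$, apply Lemma 2 with

$$b_j=a_j+\frac{\mathbf 1[j\in R]}{\gamma|R|(1+m_j^+)}.$$

Here $b^\top Qb+\|b\|_1\le6\gamma^{-2}$. We obtain a matrix $G_R$ of trace at most $C\ell^6\gamma^{-2}$, for which at least half of the indices $j\in R$ satisfy

$$d_j\le C\ell^6\gamma^{-1}(1+m_j^+). \tag{14}$$

Start with all indices, remove those satisfying (14), and repeat. This ends within $\ell$ rounds. For the sum $G$ of the matrices obtained, (14) holds at every index.

Apply Lemma 3 with this $G$, with $B=C\ell^7\gamma^{-3}$ and with $u_i=\sqrt{a_i}$. After rounding, we get $\zeta\in\mathcal S_B$ with

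$$|m_j-(Q\zeta)_j|\le\tfrac14\sqrt{1+m_j^+}\qquad\text{for all }j.$$

The announcements $c_j=\mathbf 1[(Q\zeta)_j\le\frac12]$ therefore satisfy $\mathbf 1[m_j\le0]\le c_j\le\mathbf 1[m_j<1]$. Lemma 5, Eq. (7) and (S) complete the proof. ∎

*Proof of (b).* Put $p=1/r$ and $k=r^4$. The domain is the disjoint union of $\mathcal U=\{1,\dots,k\}\times\{0,1\}$ and $\mathcal V=\{0,1\}^{\mathcal U}$. Fix arbitrary labels, let $Z$ be the labeled domain, and define the kernel through its signed values:

$$
\begin{aligned}
Q((j,b),(j',b'))&=p^2+\tfrac12\mathbf 1[j=j',\,b\ne b'],\\
Q(v,u)&=\tfrac12(v(u)-p),\qquad Q(v,v')=1,
\end{aligned}
$$

for $u\in\mathcal U$ and $v,v'\in\mathcal V$. A probability vector with masses $\mu$ on $\mathcal U$ and $\mu'$ on $\mathcal V$ has quadratic form at least

$$p^2\mu^2-p\mu\mu'+\mu'^2\ge\tfrac12(p^2\mu^2+\mu'^2)\ge p^2/4=\gamma^2.$$

With probability $r^3/(512n)$, let $\mathcal D$ draw $v\in\mathcal V$ with independent Bernoulli($p$) coordinates. Otherwise let it draw uniformly from $\mathcal U$. With probability tending to one as $r\to\infty$, uniformly in $n\ge r^5$, two things hold. Each point of $\mathcal U$ occurs at least $n/(4k)$ times. The number $n_1$ of examples from $\mathcal V$ lies between $r^3/1024$ and $r^3/256$.

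Condition on such an $n_1$. For each $j$, choose $b_j$ to maximize the sum of $v(j,b)$ over the sampled $v$, taking $b_j=0$ in a tie. The difference $W$ of the two binomial sums has variance $\varsigma\ge n_1p\ge1$ and fourth moment at most $4\varsigma^2$. Hölder's inequality gives $\mathbb E|W|\ge\frac12\sqrt{n_1p}$. The larger sum has mean $n_1p+\frac12\mathbb E|W|$.

By exchangeability, each sampled $v$ therefore satisfies

$$\mathbb E\,v(j,b_j)\ge p+\tfrac14\sqrt{p/n_1}\ge p+4p^2.$$

These variables are independent over $j$. By the Chernoff bound, except with probability $n_1e^{-r}$, all sampled $v$ satisfy

$$\sum_jv(j,b_j)>k(p+2p^2). \tag{15}$$

Spread the weight $1/(kp^2)$ equally over the copies of each chosen point $(j,b_j)$, and set all other coefficients to zero. Each coefficient is at most $1/(n\gamma^2)$, so $a$ is feasible. The signed score $(Qa)_i$ equals $1$ at chosen points. It exceeds $1$ at the other points of $\mathcal U$, and by (15) at every sampled $v$.

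Let $h$ be a feasible perturbation, and let $h'\ge0$ be its part outside the chosen points. The block of $Q$ on the chosen points is the constant $p^2$, hence positive semidefinite. The objective thus changes by at least $\theta\|h'\|_1-\|h'\|_1\|h\|_1$ for some $\theta>0$. So $a$ is a local minimizer.

A fresh $v$ is misclassified when $\sum_jv(j,b_j)<kp$. By the central limit theorem, this has probability at least $1/3$ for large $r$. The error is therefore at least $r^3/(1536n)$. ∎

For $n=r^5$ and $\lambda=1/n$, this SVM solution has error at least $cr^{-2}$. On the same data, every stationary point of IKLR has error $O(r^{-3}\log^{12}r)$ with high probability. The reason is that a logistic coefficient is a smooth function of its score. An SVM coefficient is undetermined when its score equals one, so the third step of the decoder has no counterpart.

### B. Positive Definite Kernels

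Theorem 1 cannot be obtained by replacing $\mathcal K$ with a suitable PD kernel. Limitations of Euclidean embeddings [21] and separations between similarities and kernels [9] are known. The following example shows that they also occur at constant copositive margin. Its lower bound is the max-norm argument of [22].

**Proposition 2.** For infinitely many $q$, there are a set $\mathcal X$ with $|\mathcal X|\le q^3$, a kernel $\mathcal K$, and a class of labelings of $\mathcal X$, each of copositive margin $1/\sqrt{120}$, with the following property. For every PD kernel with diagonal at most one, some distribution consistent with one of these labelings has

$$\mathcal R(f)\ge\tfrac12-q^{-1/4}$$

for all $f$ of Hilbert norm at most $q^{1/4}$.

*Proof.* When $q-1$ is a prime power, there is a $q$-regular bipartite graph of girth eight with $M\le q^3$ vertices on each side [24]. Call the two sides points and lines, and let $\mathcal X$ be the set of points. Give each incidence $(L,x)$ an independent random sign $\varepsilon_{Lx}$. The labeling associated with $L$ is positive exactly on $S_L=\{x\in L:\varepsilon_{Lx}=1\}$.

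Call two distinct points adjacent if they lie in a common $S_L$. Set $\mathcal K=1$ on the diagonal, $2/12$ on adjacent pairs, and $1/12$ elsewhere. By the girth condition, a point outside $S_L$ is adjacent to at most one point of $S_L$. Suppose that a probability vector puts mass $\mu$ on $S_L$, with largest atom $t$ there. Twelve times its signed quadratic form is at least

$$(2\mu-1)^2+\mu^2+10t^2-2t\ge\tfrac15-\tfrac1{10}.$$

This proves the margin bound for every choice of signs.

Let $\mathcal F$ consist of all matrices $F_{Lx}=\langle f_L,\phi_x\rangle$ with $\|f_L\|\le q^{1/4}$ and $\|\phi_x\|\le1$. The function $t\mapsto\frac12\tanh(t/2)$ is $\frac14$-Lipschitz. The contraction principle [23] and Grothendieck's inequality, whose constant is below $2$, give

$$
\mathbb E\sup_{F\in\mathcal F}\frac1{qM}\sum_{L}\sum_{x\in L}\frac{\varepsilon_{Lx}}2\tanh\frac{F_{Lx}}2
\le\frac{q^{1/4}}{2qM}\,\mathbb E\max_{u,v\in\{\pm1\}^M}\sum_L\sum_{x\in L}\varepsilon_{Lx}u_Lv_x
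\le q^{-1/4}.
$$

The last step bounds the expected maximum of $4^M$ Rademacher sums by $\sqrt{2qM\ln4^M}$. Fix signs for which the supremum is at most $q^{-1/4}$. Since $\sigma(-yt)=\frac12-\frac y2\tanh\frac t2$, for each PD kernel the uniform distribution on some line has the claimed property. ∎

Ordinary kernel logistic regression returns a function with $\|f\|^2\le2\ln2/\lambda$. With $\lambda\ge2/\sqrt q$, its worst-case risk $\mathcal R$ on this class therefore stays near $1/2$ for every sample size. IKLR has $\mathcal R=\tilde O(1/n)$, independently of $q$. This comparison concerns predicted probabilities, and it does not exclude that a tiny PD score has the correct sign.

## VI. Conclusion

The margin theory of kernel logistic regression needs only copositivity of the signed kernel. A positive copositive margin characterizes uniform learning in logistic risk, and it gives the classical rate at every stationary point. At its worst stationary point, the indefinite SVM loses one further power of the margin. Eq. (1) is a mean-field equation, and the short descriptions used here are related in spirit to the entropy-efficient decompositions of [20].

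The logarithmic factors have not been optimized. The results do not address Bayes consistency under large label noise, or the convergence of the primal concave-convex iteration of [1].
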